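# Compatibility graphs in batch scheduling: the cost of $k$ distinct processing times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization on $m$ identical batch machines of capacity two, with a setup time and a compatibility graph. Bouakaz and Boudhar gave polynomial algorithms for cases with one or two distinct processing times. We ask how the exponent of the running time must grow when there are $k$ values. Our lower bounds assume the Strong Exponential Time Hypothesis, and our algorithms are randomized. When a batch lasts the sum of its processing times, the optimal exponent is $(m-1)(k-m/2)+O(m)$ for $2\le m\le k$, and $k^2/2+O(k)$ for larger $m$. When a batch lasts the maximum of its processing times, the exponent is between $k-2$ and $k+3$ if $m$ is part of the input, and at least $\lfloor k/2\rfloor-2$ on two machines. All lower bounds hold for bipartite graphs of maximum degree two.

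**Keywords:** batch scheduling, compatibility graph, matching, fine-grained complexity, Pfaffian

## 1. Introduction

A batch machine treats several jobs in one run and needs a setup between runs. When only some jobs may share a run, the scheduler has to choose the batches and also balance them over the machines. This paper measures how much the interaction of these two decisions costs.

There are $n$ jobs, which are the vertices of a compatibility graph $G$. Each job has a *type* $i\in\{1,\dots,k\}$, where $k\ge2$, and jobs of type $i$ have the positive integer processing time $p_i$. A batch consists of one job or of two adjacent jobs. Its length is the sum of its processing times in the *sum model*, and their maximum in the *max model*. A machine with $h\ge1$ batches finishes at the sum of their lengths plus $(h-1)s$, where the integer $s\ge0$ is the setup time. In the notation of [4], the problems are
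$$Bm,sum\,|\,G,\ b=2,\ s\,|\,C_{\max}\qquad\text{and}\qquad Bm,max\,|\,G,\ b=2,\ s\,|\,C_{\max}.$$

Let $\lambda$ be the largest bit length of a number in the input. We write $\kappa_{\rm sum}(k,m)$ for the infimum of all $\kappa$ such that a bounded-error randomized algorithm computes the optimal makespan in the sum model, with at most $k$ types, in time $O(n^\kappa\lambda^{O(1)})$. We define $\kappa_{\max}(k,m)$ likewise. The value $m=\infty$ means that the number of machines is part of the input. Constants in running times and instance sizes may depend on $k$ and on a fixed $m$. Constants in estimates of exponents are absolute.

Put
$$\mu=\min\{m,k\},\qquad E=\sum_{j=1}^{\mu-1}(k-j)=(\mu-1)\Big(k-\frac\mu2\Big).$$
We prove the following bounds. The lower bounds assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms.

| Exponent | Machines | Lower bound | Upper bound |
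|---|---|---|---|
| $\kappa_{\rm sum}$ | $2\le m\le k$ | $E-1$ | $E+4m$ |
| $\kappa_{\rm sum}$ | $k\le m\le\infty$ | $\binom k2-1$ | $\binom k2+k+3$ |
| $\kappa_{\max}$ | $m=\infty$ | $k-2$ | $k+3$ |
| $\kappa_{\max}$ | fixed $m\ge2$ | $(m-1)(\lfloor k/m\rfloor-2)$ | $k+3$ |

The first two rows are the main result. Under SETH they give
$$\kappa_{\rm sum}(k,m)=\big(1+O(1/k)\big)E\qquad\text{uniformly in } m\ge2 .$$
Neither of the two natural enumerations achieves this in general. Counting the jobs of each type on each machine gives an exponent of about $(m-1)k$. Counting the batches for each pair of types gives about $k^2/2$. At $m=k/2$ both are about $k^2/2$, while the optimal exponent is $3k^2/8+O(k)$.

Earlier work is discussed in Section 2. Section 3 contains the lower bounds and Section 4 the algorithms. Section 5 lists what remains open.

## 2. Literature review

Boudhar and Finke [5] solved the one-machine problem with capacity two by weighted matching. Finke et al. [8] studied interval compatibility graphs. Bouakaz and Boudhar [4] treated setup times and parallel machines. They reduced both models with equal processing times to maximum matching, and presented an $O(n^9)$ algorithm for two max-batch machines and two processing times. They proposed three values as a next step.

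Without compatible pairs, the number of distinct processing times need not appear in the exponent. Goemans and Rothvoss [10] solved bin packing with a fixed number of item sizes in polynomial time, even when the multiplicities are written in binary. Koana and Kumabe [12] recently proved that this problem is fixed-parameter tractable. The problem $P||C_{\max}$ also has an efficient polynomial-time approximation scheme (EPTAS) [2]. We show that, under standard hypotheses, a compatibility graph of degree two destroys fixed-parameter tractability in both models, and the EPTAS in the max model. Hermelin, Mnich and Omlor [11] proved parameterized hardness for a different batching problem, with release dates and weighted tardy jobs.

Abboud et al. [1] proved a tight SETH bound for Subset Sum. Bringmann, Dürr and Węgrzycki [6] extended it to Vector Subset Sum, which is the starting point of our reductions. Their scheduling lower bounds concern the total processing time, whereas ours concern the number of jobs at fixed $k$.

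Our cycle gadget uses Kotzig's argument for alternating Euler tours [13]. Merging several equations into one by digits or congruences is a standard device. So is extracting coefficients of a Pfaffian to find matchings with prescribed weights [7, 14], and Theorem 4 is a direct application of that method. Low rank was used by Barvinok [3] to compute permanents. In Theorem 5 it serves to bound the number of states of a dynamic program.

## 3. Complexity results

An instance of *$D$-dimensional Vector Subset Sum* consists of vectors $v_1,\dots,v_r\in\mathbb N^D$ and a target $v_0\in\mathbb N^D$. For $I\subseteq\{1,\dots,r\}$, put
$$z_I=\sum_{g\in I}v_g-v_0 .$$
The question is whether $z_I=0$ for some $I$. We may assume that $v_0\neq0$ and that $v_g\le v_0$ for all $g$. Put $U=(r+1)\|v_0\|_1$.

By [6, Theorem 2.1], SETH excludes time $2^{o(r)}\|v_0\|_1^{D-\varepsilon}$ for every fixed $D\ge1$ and $\varepsilon>0$. In particular, it excludes time $O(U^{D-\varepsilon})$.

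Each reduction below runs in time $U^{1+o(1)}$ and produces $O(U)$ jobs and numbers of $O(\log U)$ bits. For $D\ge2$, such a reduction shows that the exponent is at least $D$. Lower bounds of at most $1$ are trivial, since the jobs must be read.

### 3.1. Encoding vectors by cycles

A *profile* is an integer vector $N=(N_{hi})$ indexed by the unordered pairs of types, with $h=i$ allowed. We write $e_{hi}$ for the unit profiles. The profile of a matching counts its edges for each pair of types. Such a matching covers
$$\deg_i(N)=2N_{ii}+\sum_{h\ne i}N_{hi}$$
jobs of type $i$. A profile is *balanced* if all its degrees are zero. For $h\ne i$, an example is
$$\delta^{hi}=2e_{hi}-e_{hh}-e_{ii}.$$

**Lemma 1.** *Fix a linear map $\varphi$ from $\mathbb Z^D$ to the balanced profiles. There is a positive integer $\gamma$ with the following property. Given a Vector Subset Sum instance and a profile $N^*$ whose entries are all at least $\gamma U$, one can build a disjoint union of even cycles and edges whose perfect matchings have exactly the profiles*
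$$N^*+\varphi(z_I),\qquad I\subseteq\{1,\dots,r\}.$$
*The graph has $\deg_i(N^*)$ jobs of type $i$, and it is built in time nearly linear in its size.*

**Proof.** Let $\delta=\delta^+-\delta^-$ be a balanced profile, split into its positive and negative parts. Form a multigraph on the types with $\delta^+_{hi}+1$ red edges and $\delta^-_{hi}+1$ blue edges between $h$ and $i$. These edges are loops if $h=i$. The multigraph is connected, and each type has as many red edge ends as blue ones.

At each type, pair the red ends with the blue ends, and turn each pair into a job of that type. This gives a disjoint union of alternating cycles. If there are several cycles, then by connectivity two of them contain jobs of the same type. Exchanging the blue ends of these two jobs merges the two cycles. Repeating this, we obtain one alternating cycle, of length at least six. Its two perfect matchings have profiles $\delta^-+\mathbf 1$ and $\delta^++\mathbf 1$, where $\mathbf 1$ is the all-ones vector.

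Take such a cycle for each $\delta=\varphi(v_g)$, $1\le g\le r$. Add isolated edges with total profile
$$N^*-\varphi(v_0)-\sum_{g=1}^r\big(\varphi(v_g)^-+\mathbf 1\big).$$
This profile is nonnegative if $\gamma$ is large enough in terms of $\varphi$. The perfect matching that is red exactly on the cycles indexed by $I$ has profile $N^*+\varphi(z_I)$. ∎

### 3.2. Case of sum-batch machines

**Theorem 1.** *Assume SETH. For all $k\ge2$ and $2\le m\le\infty$, we have $\kappa_{\rm sum}(k,m)\ge E-1$. This holds even if $s=2$ and $G$ is a disjoint union of even cycles and edges.*

The idea is to choose processing times that force all jobs of type $1$ onto one machine, all remaining jobs of type $2$ onto a second machine, and so on. Machine $j$ then checks the $k-j$ entries $N_{j,j+1},\dots,N_{jk}$ of the profile.

**Proof.** It suffices to treat finite $m$, since the case $m=\infty$ contains the case $m=k$.

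**Step 1: the linear map.** Let
$$\mathcal P=\{(j,i): 1\le j<\mu,\ j<i\le k\},\qquad \tau(N)=\sum_{j<\mu}N_{jj}.$$
Then $|\mathcal P|=E$ and $\tau(\delta^{1k})=-1$. Put $D=E-1$, index the coordinates of $\mathbb Z^D$ by $\mathcal P'=\mathcal P\setminus\{(1,k)\}$, and define
$$\varphi(z)=\sum_{(j,i)\in\mathcal P'}z_{ji}\big(\delta^{ji}+\tau(\delta^{ji})\,\delta^{1k}\big).$$
This profile is balanced, and
$$\tau(\varphi(z))=0,\qquad \varphi(z)_{ji}=2z_{ji}\quad\text{for }(j,i)\in\mathcal P'. \tag{1}$$

Let $\gamma$ be given by Lemma 1, and put $R=2\gamma U$. Set
$$N^*_{ji}=R\ \ (j<i<k),\qquad N^*_{jk}=R+1\ \ (j<k),\qquad N^*_{ii}=R\ \ (i>\mu).$$
The entries $N^*_{jj}$ with $j\le\mu$ are chosen in Step 3. The number $R_j=\sum_{i>j}N^*_{ji}$ is odd for $j<k$, and $R_k=0$.

For $1\le j<i\le k$, define
$$x^j_i=\begin{cases}N^*_{ji}& \text{if } j<\mu,\\[2pt] 2N^*_{ii}+\sum_{h\ge\mu,\ h\ne i}N^*_{hi}&\text{if } j=\mu,\\[2pt] 0&\text{if } j>\mu.\end{cases}$$
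This uses only entries that are already chosen. With $Q=k(k+1)(R+1)$, we have $R_j\le Q$ and $\sum_{i>j}x^j_i\le Q$ for every $j$.

**Step 2: the weights.** Choose an even integer $L\ge8Q$, with $L=O(U)$, such that the interval $(L,2L)$ contains at least $2k$ primes. We construct integers $L_j$ and rationals $a_j$ satisfying
$$L\le L_j<2L,\qquad \frac1{4L}\le a_j\le\frac1L,\qquad a_jL_jL_{j+1}\cdots L_k\in\mathbb Z. \tag{2}$$

Start with $L_k=L$ and $a_k=1/L$. For $j=k-1,\dots,1$, put
$$\theta_j=1-\sum_{i>j}x^j_ia_i .$$
Then $7/8\le\theta_j\le1$. The number $\theta_jL_{j+1}\cdots L_k$ is a positive integer smaller than $L^{2k}$, so it has fewer than $2k$ prime divisors above $L$. Choose a prime $L_j\in(L,2L)$ that does not divide it, and put $a_j=\theta_j/L_j$. This preserves (2).

For all integers $d_j,\dots,d_k$, we now have
$$\sum_{i\ge j}d_ia_i\in\mathbb Z\quad\Longrightarrow\quad L_j\mid d_j. \tag{3}$$
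For $j=k$ this is immediate. For $j<k$, multiplying by $L_{j+1}\cdots L_k$ shows that $d_j(\theta_jL_{j+1}\cdots L_k)/L_j$ is an integer, and the choice of $L_j$ gives (3).

Complete the vectors $x^j\in\mathbb N^k$ by setting $x^j_j=L_j$ and $x^j_i=0$ for $i<j$. If $m>k$, put $x^j=x^k$ for $k<j\le m$. By construction,
$$a\cdot x^j=1\qquad\text{for every } j. \tag{4}$$

**Step 3: the instance.** For $j\le\mu$, set $N^*_{jj}=(L_j-R_j)/2$. This is an integer by parity, and it is at least $\gamma U$. If $m>k$, add $(m-k)L/2$ to $N^*_{kk}$.

A collection of two-job batches with profile $N^*$ has the following *standard assignment*. A batch with types $j\le i$ goes to machine $\min\{j,\mu\}$. The one exception is that, if $m>k$, the batches with types $k,k$ are shared equally among machines $k,\dots,m$. In this assignment, machine $j$ receives exactly $x^j_i$ jobs of type $i$. Hence
$$\deg(N^*)=x^1+\dots+x^m. \tag{5}$$

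Let $G$ be the graph of Lemma 1. Put
$$\Pi=2L_1\cdots L_k,\qquad p_i=\Pi a_i-1,\qquad s=2,\qquad T=\Pi-2 .$$
The $p_i$ are positive integers of $O(\log U)$ bits, and there are $O(U)$ jobs.

Consider a nonempty machine that has $x_i$ jobs of type $i$ and $h$ batches, of which $u$ contain a single job. Since $\sum_ix_i=2h-u$, this machine finishes at
$$\sum_ip_ix_i+2(h-1)=\Pi\,(a\cdot x)+u-2. \tag{6}$$

If $z_I=0$ for some $I$, then $G$ has a perfect matching with profile $N^*$. By (4) and (6), its standard assignment has makespan $T$.

**Step 4: the jobs on each machine are forced.** Conversely, take a schedule of makespan at most $T$. By (6), each machine satisfies $a\cdot x+u/\Pi\le1$. By (4) and (5), the values $a\cdot x$ add up to $m$. Thus every machine has $a\cdot x=1$ and $u=0$. The batches therefore form a perfect matching, with profile $N=N^*+\varphi(z_I)$ for some $I$.

We show by induction that, after renumbering, machine $j$ has job vector $x^j$ for each $j<\mu$. Suppose that this holds for machines $1,\dots,j-1$. By (5), the other machines contain no job of type less than $j$, and together they contain exactly $L_j$ jobs of type $j$. By (3), the number of type-$j$ jobs on each of them is a multiple of $L_j$. So one of them contains all these jobs. Call it machine $j$, and let $x$ be its job vector. Then
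$$\sum_{i>j}x_ia_i=\sum_{i>j}x^j_ia_i\le Q/L ,$$
and (2) gives $x_i\le4Q$ for $i>j$.

The vector $d=x-x^j$ thus satisfies $a\cdot d=0$ and $|d_i|\le 4Q<L_i$ for all $i$. A first nonzero coordinate of $d$ would contradict (3). Hence $x=x^j$.

**Step 5: the profile is forced.** For $j<\mu$, let $\alpha_j$, $\beta_j$ and $f_j$ count the batches on machine $j$ with two, one and zero jobs of type $j$, respectively. Counting the jobs of type $j$ and then the other jobs gives
$$2\alpha_j+\beta_j=L_j,\qquad \beta_j+2f_j=R_j .$$
So $\alpha_j=N^*_{jj}+f_j$, and
$$\tau(N)\ge\sum_{j<\mu}\alpha_j=\tau(N^*)+\sum_{j<\mu}f_j .$$
By (1), $\tau(N)=\tau(N^*)$. Hence every $f_j$ is zero.

Now take a batch with types $(j,i)\in\mathcal P$. It is not on a machine $h>j$, because such a machine has no job of type $j$. It is not on a machine $h<j$, because $f_h=0$. So it is on machine $j$. Conversely, since $f_j=0$, each job of type $i$ on machine $j$ is paired with a job of type $j$.

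Therefore $N_{ji}=x^j_i=N^*_{ji}$ for all $(j,i)\in\mathcal P$, and (1) gives $z_I=0$. ∎

### 3.3. Case of max-batch machines

Number the types so that $p_1<\dots<p_k$. The *length vector* $\ell$ of a matching counts its batches of each length, so that $\ell_i=\sum_{h\le i}N_{hi}$.

**Lemma 2.** *Fix a linear map $\psi:\mathbb Z^D\to\{d\in\mathbb Z^k:\sum_id_i=0\}$. Given a Vector Subset Sum instance, one can build, in time $U^{1+o(1)}$, a positive integer $c=O(U)$ and a disjoint union of even cycles and edges on $2kc$ jobs whose perfect matchings have exactly the length vectors $c\mathbf 1+\psi(z_I)$. The construction uses only the order of the processing times.*

**Proof.** Adding $\delta^{1i}$ to a profile changes its length vector by $e_i-e_1$. So adding $\varphi(z)=\sum_{i\ge2}\psi(z)_i\,\delta^{1i}$ changes it by $\psi(z)$. Apply Lemma 1 to $\varphi$, with
$$c=k\gamma U,\qquad N^*_{hi}=\gamma U\ \ (h<i),\qquad N^*_{ii}=c-(i-1)\gamma U .$$
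The length vector of $N^*$ is $c\mathbf 1$. ∎

**Theorem 2.** *Assume SETH. For $k\ge3$, we have $\kappa_{\max}(k,\infty)\ge k-2$. This holds even if the processing times are $1,2,4,\dots,2^{k-1}$, the setup time is $2^k$, and $G$ is a disjoint union of even cycles and edges.*

**Proof.** Let $D=k-2$ and $\psi(e_i)=2e_i-3e_{i+1}+e_{i+2}$. This map is injective, and its image is orthogonal both to $\mathbf 1$ and to $p=(1,2,\dots,2^{k-1})$. Take the graph of Lemma 2, with $m=c$ machines and the deadline
$$T=(2^k-1)+(k-1)s=k2^k-1 .$$
If $z_I=0$ for some $I$, there is a perfect matching with $c$ batches of each length. Giving each machine one batch of each length meets the deadline.

Conversely, suppose that the deadline is met. Since $ks>T$, no machine has more than $k$ batches. There are $2kc$ jobs, so the batches form a perfect matching and each machine has exactly $k$ of them. Let $c\mathbf 1+\psi(z_I)$ be the length vector.

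The lengths on each machine add up to at most $2^k-1$, and their total is $c(2^k-1)$. So each machine expresses $2^k-1$ as a sum of $k$ powers of two. These powers are distinct. Otherwise, merging equal ones would give a binary expansion of $2^k-1$ with fewer than $k$ ones. Thus each machine has one batch of each length. It follows that $\psi(z_I)=0$, and so $z_I=0$. ∎

**Theorem 3.** *Assume SETH. For fixed $m\ge2$, we have $\kappa_{\max}(k,m)\ge(m-1)(\lfloor k/m\rfloor-2)$. This holds even for bipartite graphs of maximum degree two.*

**Proof.** Let $h=\lfloor k/m\rfloor-1$. We may assume that $h\ge2$. Use the $mh$ types $(j,i)$, with $1\le j\le m$ and $1\le i\le h$, in lexicographic order. Let $D=(m-1)(h-1)$, and let $\psi$ send the unit vectors of $\mathbb Z^D$ to
$$e_{(j,i)}-e_{(j,h)}-e_{(m,i)}+e_{(m,h)}\qquad(j<m,\ i<h).$$
This map is injective, and its values are $m\times h$ arrays with zero row and column sums.

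Take the graph of Lemma 2 for these $mh$ types, and put
$$H=hc,\qquad B=H+1,\qquad p_{(j,i)}=B^{h+j}+B^i,$$
$$P_j=HB^{h+j}+c\sum_{i=1}^hB^i,\qquad P=2P_m+1 .$$
The processing times have the required order. Add $m$ isolated *marker* jobs with processing times $P-P_1,\dots,P-P_m$. There are now at most $m(h+1)\le k$ types. Put $s=P+1$ and $T=P+Hs$.

If $z_I=0$ for some $I$, give machine $j$ the $j$th marker and $c$ batches of each length $p_{(j,i)}$. Every machine then finishes at $T$.

Conversely, suppose that the makespan is at most $T$. Since $(H+1)s>T$, no machine has more than $H+1$ batches. There are $m$ isolated markers and $2mH$ other jobs. So these other jobs are perfectly matched, with some length vector $c\mathbf 1+\psi(z_I)$. Moreover, each machine has exactly $H+1$ batches, of total length at most $P$.

Each marker is longer than $P/2$, so we may assume that machine $j$ has the $j$th marker. Its other $H$ batches have total length at most $P_j$. The zero row and column sums give $p\cdot\psi(z_I)=0$, so these totals add up to $\sum_jP_j$. Hence the total on machine $j$ is exactly $P_j$.

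Adding $H$ of the numbers $p_{(j',i)}$ in base $B$ causes no carry. The digit of $B^{h+j}$ shows that all $H$ batches have lengths of the form $p_{(j,i)}$. The digit of $B^i$ then shows that exactly $c$ of them have length $p_{(j,i)}$. Thus $\psi(z_I)=0$, and so $z_I=0$. ∎

**Corollary 1.** *The following hold for bipartite graphs of maximum degree two.*

1. *On two machines, both models are W[1]-hard with parameter $k$.*
2. *Under SETH, the max model with $m$ in the input has no EPTAS.*

**Proof.** Vector Subset Sum with unary entries is W[1]-hard with parameter $D$ [9]. For $m=2$, the reductions of Theorems 1 and 3 use $k=D+2$ and $k=2D+4$ types. They take time $f(D)U^{O(1)}$ for a computable $f$, which proves the first claim.

An approximation with ratio $1+1/(k2^k)$ decides the instances of Theorem 2, because makespans are integers. An EPTAS would therefore decide them with an exponent independent of $k$. This contradicts Theorem 2 for large $k$. ∎

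## 4. Exact algorithms

We first remove the single-job batches. For $0\le u\le n$ with $u\equiv n\pmod 2$, obtain $G_u$ from $G$ by adding $u$ dummy jobs of type $0$, with $p_0=0$. The dummy jobs are adjacent to all real jobs and not to each other. Perfect matchings of $G_u$ represent the batchings of $G$ with $u$ single-job batches, and they preserve batch lengths in both models. Put $K=k+1$, and let $\nu\in\mathbb N^K$ count the jobs of each type in $G_u$.

Let $Z$ be a symmetric $K\times K$ matrix, and take a variable $\xi_e$ for each edge $e$. Form the skew-symmetric matrix of $G_u$ in which an edge $e$ with types $h,i$ has the entry $\xi_eZ_{hi}$ above the diagonal. Its Pfaffian is
$$\Phi(Z)=\sum_M\pm\,\xi^M\prod_{h\le i}Z_{hi}^{N_{hi}(M)}, \tag{7}$$
where $M$ ranges over the perfect matchings and $\xi^M=\prod_{e\in M}\xi_e$. Each $M$ has at most $n$ edges.

We use three standard facts over a prime field $\mathbb F_q$ with $q>n$.

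- A value of $\Phi$ can be computed with $O(n^3)$ operations.
- A polynomial in a fixed number $w$ of variables, of degree at most $n$ in each, can be interpolated from its values on $\{0,\dots,n\}^w$ with $O(n^{w+1})$ operations.
- A nonzero polynomial of total degree $d$ vanishes at a uniformly random point with probability at most $d/q$ (the Schwartz–Zippel lemma).

Running times below omit factors polynomial in $\lambda+\log n$.

### 4.1. Case of an arbitrary number of machines

**Theorem 4.** *For every $m\le\infty$, we have $\kappa_{\max}(k,m)\le k+3$ and $\kappa_{\rm sum}(k,m)\le\binom k2+k+3$.*

**Proof.** Choose a prime $q\in(4n,8n)$. For each $u$, choose the $\xi_e\in\mathbb F_q$ at random and specialize $Z$ as follows.

In the max model, set $Z_{hi}=\zeta_i$ for $h\le i$ and $i\ge1$, with $\zeta_k=1$. This leaves $w=k-1$ variables. A monomial of (7) determines the length vector, since there are $(n+u)/2$ batches.

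In the sum model, set $Z_{01}=1$ and $Z_{ii}=1$ for all $i$. This leaves $w=\binom{k+1}2-1$ variables. A monomial determines the profile, since $N_{00}=0$ and $\deg(N)=\nu$.

Evaluate and interpolate $\Phi$ in time $O(n^{w+3})$. Each monomial with a nonzero coefficient gives an attainable multiset of batch lengths with $O(k^2)$ distinct values. After adding $s$ to every length and to the deadline, scheduling these batches is a bin packing problem with a fixed number of item sizes. By [10] and binary search, we find their best makespan in time polynomial in $\lambda+\log n$.

Return the smallest makespan found. The monomial of an optimal batching survives with probability at least $3/4$. Over all $u$, the time is $O(n^{w+4})$. ∎

### 4.2. Case of at most $k$ sum-batch machines

**Theorem 5.** *For $2\le m\le k$, we have $\kappa_{\rm sum}(k,m)\le(m-1)(k-m/2)+4m$.*

We record the jobs on machine $t$ by a vector of variables $y_t$. The resulting generating function depends on these vectors only through the matrix $\sum_ty_ty_t^{\top}$. Over a field with $O(n)$ elements, there are few enough such matrices to tabulate them all.

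**Lemma 3.** *For $0\le t\le K$, let*
$$S_t=\{y_1y_1^\top+\dots+y_ty_t^\top:\ y_1,\dots,y_t\in\mathbb F_q^K\},\qquad d_t=Kt-\binom t2 .$$
*Then $|S_t|\le2^Kq^{d_t}$.*

**Proof.** A matrix $Z\in S_t$ is symmetric and has rank $\rho\le t$. Choose a set $I$ of $\rho$ rows that form a basis of its row space, and write $Z=CZ_{I,*}$. Restricting to the columns in $I$ gives $Z_{*,I}=CZ_{I,I}$. By symmetry, $Z_{*,I}$ has rank $\rho$. So $Z_{I,I}$ is invertible, and
$$Z=Z_{I,*}^\top Z_{I,I}^{-1}Z_{I,*}.$$
Thus $Z$ is determined by $I$ and by the rows in $I$. These rows have $K\rho-\binom\rho2\le d_t$ free entries. ∎

**Proof of Theorem 5.** By binary search and repetition, it suffices to decide whether a deadline $T\ge0$ can be met. Fix $u$, and let $\mathcal B=\{x\in\mathbb Z^K:0\le x\le\nu\}$. Call $x\in\mathcal B$ *admissible* if
$$\sum_{i=0}^k(p_i+s/2)\,x_i\le T+s .$$
Every batch in $G_u$ has two jobs. So a machine meets the deadline exactly when its job vector is admissible.

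**The polynomial to be tested.** Let $y_1,\dots,y_{m-1}$ be vectors of $K$ variables, and substitute $Z=\mathbf 1\mathbf 1^\top+\sum_ty_ty_t^\top$ in (7). An edge with types $h,i$ contributes the factor $1+\sum_ty_{t,h}y_{t,i}$. Choosing a term of this factor assigns the edge to a machine, with the term $1$ standing for machine $m$. Therefore
$$\Phi\Big(\mathbf 1\mathbf 1^\top+\sum_{t<m}y_ty_t^\top\Big)=\sum_M\sum_X\pm A(M,X)\,\xi^M\prod_{t<m}y_t^{x^t}.$$
Here $X=(x^1,\dots,x^{m-1})$, and $A(M,X)\le m^n$ counts the assignments of the edges of $M$ that give machine $t$ the job vector $x^t$ for every $t<m$.

Call $X$ admissible if $x^1,\dots,x^{m-1}$ and $\nu-\sum_{t<m}x^t$ are all admissible. Introduce a variable $\eta_t(x)$ for each $t<m$ and each admissible $x$, and put $\eta_t(x)=0$ for all other $x$. Define
$$\Psi=\sum_M\ \sum_{X\text{ admissible}}\pm A(M,X)\,\xi^M\prod_{t<m}\eta_t(x^t).$$
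Different pairs $(M,X)$ give different monomials, and the degree of $\Psi$ is less than $n+m$. The deadline can be met with $u$ single-job batches if and only if $\Psi\ne0$ over $\mathbb Z$.

**The choice of the field.** By Chebyshev's estimates, there is a constant $C_m$ such that the primes in
$$\mathcal I=\big(4(n+m),\ C_m(n+m)\big]$$
have product greater than $m^n$. Hence no nonzero coefficient of $\Psi$ is divisible by all of them. If $\Psi\ne0$, then for some prime $q\in\mathcal I$, a random evaluation of $\Psi$ over $\mathbb F_q$ is nonzero with probability at least $3/4$.

**The evaluation.** Fix $q$ and the values of $\xi$ and $\eta$. Square brackets denote coefficient extraction. For $0\le t\le m-1$ and $x\in\mathcal B$, define the following polynomial in $Z$:
$$F_t(Z,x)=\sum_{x^{t+1}+\dots+x^{m-1}=x}\ \prod_{t<j<m}\eta_j(x^j)\cdot\Big[\prod_{t<j<m}y_j^{x^j}\Big]\ \Phi\Big(\mathbf 1\mathbf 1^\top+Z+\sum_{t<j<m}y_jy_j^\top\Big).$$
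Directly from this definition,
$$F_{m-1}(Z,0)=\Phi(\mathbf 1\mathbf 1^\top+Z),\qquad F_{m-1}(Z,x)=0\ \text{ for }x\ne0, \tag{8}$$
$$F_{t-1}(Z,x)=\sum_{x'+x''=x}\eta_t(x')\,[y^{x'}]\,F_t(Z+yy^\top,x''), \tag{9}$$
$$\Psi=\sum_{x:\ \nu-x\text{ admissible}}F_0(0,x). \tag{10}$$

The polynomial $F_t(Z+yy^\top,x'')$ has degree at most $\nu_i\le n$ in the $i$th coordinate of $y$, because a perfect matching covers $\nu_i$ jobs of type $i$. Also, if $Z\in S_{t-1}$ and $y\in\mathbb F_q^K$, then $Z+yy^\top\in S_t$. So a table of $F_t$ on $S_t\times\mathcal B$ contains all the values needed to interpolate this polynomial. By (9), it yields the table of $F_{t-1}$ on $S_{t-1}\times\mathcal B$. This proves that Algorithm 1 is correct, with one-sided error.

> **Algorithm 1.**
> **Input:** $G$, $p_1,\dots,p_k$, $s$, $T$.
> **Result:** whether the makespan can be at most $T$.
>
> 1. For each $u$ and each prime $q\in\mathcal I$:
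>    - Choose $\xi$ and the variables $\eta_t(x)$ uniformly in $\mathbb F_q$.
>    - List $S_0,\dots,S_{m-1}$, each from the previous one, removing duplicates.
>    - Tabulate $F_{m-1}(\cdot,0)$ on $S_{m-1}$ by (8).
>    - For $t=m-1,\dots,1$, tabulate $F_{t-1}$ on $S_{t-1}\times\mathcal B$ by (9).
>    - If the value (10) is nonzero, answer yes.
> 2. If no such value was nonzero, answer no.

**The running time.** We have $q=O(n)$ and $|\mathcal B|=O(n^K)$. Also $d_{m-1}=E+2m-2$ and $d_{t-1}+K=d_t+t-1$.

For a fixed pair $(Z,x'')$, the interpolation and all resulting contributions to (9) cost $O(n^{K+1})$. At $t=m-1$, only $x''=0$ is needed. Listing $S_t$ costs no more than step $t$. For one pair $(u,q)$, Lemma 3 therefore gives the following exponents.

| Part | Exponent of $n$ |
|---|---|
| The Pfaffians in (8) | $d_{m-1}+3=E+2m+1$ |
| Step $t=m-1$ | $d_{m-2}+K+1=E+3m-3$ |
| Steps $t\le m-2$, if $m\ge3$ | at most $d_{m-3}+2K+1=E+4m-6$ |

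There are $O(n^2)$ pairs $(u,q)$. Since $m\ge2$, the total time is $O(n^{E+4m})$. ∎

Both algorithms can also return an optimal schedule, at the cost of adding $2$ to the exponent. Go through the edges of $G$, and delete an edge whenever this leaves the optimum unchanged. The remaining edges are the two-job batches of an optimal schedule, and the batches are then assigned to machines by [10].

## 5. Conclusion

Polynomial solvability, established in [4] for cases with one or two processing times, extends with randomization to every fixed number $k$ of values. Under SETH, the exponent must grow with $k$. In the sum model we have determined it within a factor $1+O(1/k)$ for every $m\ge2$. It rises from $k+O(1)$ on two machines to $k^2/2+O(k)$ on $k$ or more machines. In the max model it is $k+O(1)$ when the number of machines is part of the input.

Three gaps remain. For the max model with fixed $m$, our bounds do not determine the leading constant; on two machines they are about $k/2$ and $k$. For the sum model, an additive gap of order $\min\{m,k\}$ is left. Finally, our lower bounds are trivial for $k\le3$, so they do not settle the best running time in those cases.
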